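# Universal Calibration Bounds for Misspecified Cox Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask what the survival function fitted by a wrong Cox model must still get right. We determine, up to closure, all possible laws of its Cox–Snell residual, and we find the exact worst-case coverage of its lower prediction bounds. Under independent censoring we also give universal bounds on the bias of the average fitted curve, the lower of which is sharp. We then derive non-asymptotic exponential bounds.

**Keywords:** Cox model; model misspecification; calibration; Cox–Snell residual; exponential bound

## 1. Introduction

Cox regression turns a censored sample into a survival curve $\hat G(\cdot|z)$ for every covariate vector $z$. When hazards are proportional, this curve estimates the true conditional survival function $G$ of the failure time $T$.

When they are not, the estimated coefficients still have a limit $\beta^*$ (Lin and Wei, 1989; Sasieni, 1993). Goldberg and Kosorok (2012) showed that $\hat G$ also has a limit, $G_P$. They gave an asymptotic bound of the form

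$$P\big(\sqrt n\,\|\hat G-G_P\|_\infty>\varepsilon\big)\le 2\exp\{-D_1\varepsilon^2+D_2\varepsilon\},\tag{1}$$

with constants common to a large class of distributions $P$.

The bound (1) relates $\hat G$ to $G_P$. Is there also a universal bound relating $G_P$ to the truth? There is none at an individual $z$, since the fit barely notices a rare subgroup. On average over the covariates, however, there is. Let $\tilde R=-\log G_P(T|Z)$, completed in the usual way when $T$ is censored. We show that, however wrong the model is,

$$E\tilde R=1\qquad\text{and}\qquad E\{(\tilde R-1)\log\tilde R\}=1.\tag{2}$$

Up to weak closure, the law of $\tilde R$ obeys no other restriction.

We obtain two kinds of guarantee. To describe them, suppose that censoring occurs only at the end of the study. First, a nominal 95% lower prediction bound read from $G_P$ has true coverage of at least 68%. We find the exact worst case, also under covariate-dependent censoring. Second, the average of $G_P(t|Z)$ is never more than $1/8$ below, or $1/4$ above, $P(T>t)$. On the lower side we find the exact envelope. None of these numbers depends on the dimension, on the range or variance of the covariates, or on $\beta^*$.

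The first identity in (2) is classical: martingale residuals sum to zero (Therneau et al., 1990). By itself it gives no coverage for lower prediction bounds. The second is the analogue of the likelihood equation for the shape in Weibull regression, and van Houwelingen (2000) used a related Weibull model to recalibrate survival predictions. Residual plots for the Cox model are known to be unreliable diagnostics (Baltazar-Aban and Peña, 1995). We are not aware of an earlier statement of the second identity for this model, or of the converse.

The average fitted curve goes back to Makuch (1982), and is known to be biased under misspecification (see Denz et al., 2023). We know of no earlier distribution-free bound on this bias. Recent work obtains calibration by modifying the fitted predictions, through conformal inference (Candès et al., 2023) or isotonic regression (Jain et al., 2026). Our results determine what the unmodified fit already guarantees.

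Section 2 fixes the notation, Section 3 states the results, and Section 4 contains the proofs.

## 2. Preliminaries

Let $(Z,T,C)$ have law $P$, where $Z\in\mathbb R^d$ is a covariate vector, $T>0$ is a failure time and $C\in[0,\infty]$ is a censoring time. For a fixed horizon $\tau$, one observes $Z$, $U=T\wedge C\wedge\tau$ and $\delta=1_{\{T\le C\wedge\tau\}}$. Let $\mathbb P_n$ be the empirical measure of $n$ independent copies of $(Z,T,C)$. We write $Qf$ for the integral of $f$ under a measure $Q$.

For $Q=P$ or $Q=\mathbb P_n$ and $\beta\in\mathbb R^d$, put $W=e^{\beta'Z}$ and

$$\Lambda(t)=\int_{(0,t]}\frac{Q(U\in ds,\ \delta=1)}{Q[W1_{\{U\ge s\}}]},\qquad R=W\Lambda(U),\qquad M_Q(\beta)=Q[Z(\delta-R)].\tag{3}$$

Here $\Lambda$ is Breslow's cumulative hazard and $R$ is the Cox–Snell residual. By Fubini's theorem, $M_Q$ is the partial likelihood score. The fitted survival function is $\exp\{-e^{\beta'z}\Lambda(t)\}$.

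Under $P$ we take $\beta$ to be the zero $\beta^*$ of $M_P$, and call the fitted function $G_P$. When $T$ has no atoms, it agrees with the product integral of Goldberg and Kosorok (2012).

Under $\mathbb P_n$ we call the fitted function $\hat G$, and allow any estimator $\hat\beta$ such that

$$\hat\beta'M_{\mathbb P_n}(\hat\beta)\ge0.\tag{4}$$

The maximum partial likelihood estimator satisfies (4), if it is set to $0$ when no maximizer exists. So do its ridge and lasso versions, since shrinking $\beta$ towards $0$ does not increase the penalty.

Let $\mathcal E$ be an independent standard exponential variable, and define the completed residual

$$\tilde R=R+(1-\delta)\mathcal E.$$

Integrals under $Q$ also average over $\mathcal E$. The variable $e^{-\tilde R}$ is the randomized survival probability of Li et al. (2021). Its uniformity is the D-calibration of Haider et al. (2020).

Finally, let $\psi(x)=(x-1)\log x$. This function is convex and nonnegative on $(0,\infty)$. With the convention $0\log0=0$, integration by parts gives

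$$E\psi(c+\mathcal E)=1+c\log c,\qquad c\ge0.\tag{5}$$

## 3. Main Results

Let $\mathcal P$ be the class of laws, in any dimension, that satisfy the following conditions.

- **(A1)** $Z$ is bounded.
- **(A2)** $T$ has no atoms, and $P(U=\tau)>0$.
- **(A3)** $M_P$ has a unique zero $\beta^*$.

These conditions do not require the model to be even approximately correct. Sufficient conditions for (A3) are given by Sasieni (1993).

**Lemma 3.1.** *(a) If $P\in\mathcal P$, then $P\tilde R=1$ and $P\psi(\tilde R)=1$.*

*(b) For every sample, $\mathbb P_n\tilde R=1$ and $\mathbb P_n\psi(\tilde R)\le1$. If $M_{\mathbb P_n}(\hat\beta)=0$ and no failures are tied, then also*

$$\mathbb P_n\psi(\tilde R)\ge1-\frac{1+\log n+\rho/2}{n},\qquad \rho=\max_{i,j}\hat\beta'(Z_i-Z_j).$$

Suppose one checks the fit by testing the censored residuals $(R_i,\delta_i)$ for unit exponentiality within the Weibull family. The score for the scale is then $0$, and the score for the shape is $n\{1-\mathbb P_n\psi(\tilde R)\}$. Under the conditions of part (b), the latter is $O(\log n+\rho)$ whatever mechanism produced the data.

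The lemma has a converse. Let $\mathcal N$ be the set of probability measures $\nu$ on $(0,\infty)$ that have mean one and satisfy $\nu\psi\le1$.

**Theorem 3.2.** *The weak closure of the set of laws of $\tilde R$, as $P$ ranges over $\mathcal P$, is $\mathcal N$. The closure is the same if we require $d=1$ and $C=\infty$.*

We turn to prediction. The lower prediction bound with nominal coverage $e^{-r}$ is

$$\ell_r(z)=\sup\{t\le\tau:\ G_P(t|z)\ge e^{-r}\}.$$

To control its true coverage, we limit the amount of censoring.

- **(A4)** $P(C\ge\tau\mid T,Z)\ge K$ almost surely, for some $K\in(0,1]$.

For $0<r<K\wedge e^{-1}$, let $\pi_K(r)$ be the root $p\in(0,1)$ of

$$p\left\{1-K+(K-r)\log\frac{1-p(1-K+r)}{(1-p)\,r}\right\}=1.\tag{6}$$

The left side increases from $0$ to $\infty$, so the root exists and is unique.

**Theorem 3.3.** *Let $0<r<K\wedge e^{-1}$. The supremum of $P(T\le\ell_r(Z))$ over all $P\in\mathcal P$ satisfying (A4) equals $\pi_K(r)$. It is unchanged if $T$ and $C$ are required to be independent given $Z$.*

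At nominal coverage 95%, the worst-case error $\pi_K(r)$ is approximately $0.32$, $0.37$ and $0.50$ for $K=1$, $0.8$ and $0.5$. As $r\to0$, we have $\pi_K(r)\sim1/\{K\log(1/r)\}$.

Next we compare the average fitted curve $\bar G_P(t)=P[G_P(t|Z)]$ with $\bar G(t)=P(T>t)$. Put $h(x)=x\log(e/x)$. For $y\in(0,1]$ and $s\in[0,1]$, define $a(y)>0$ and $\Phi(s)$ by

$$\int_0^y\frac{dx}{a(y)+h(x)}=1,\qquad \Phi(s)=\sup_{0<y\le1}\{s\,h(y)-(1-s)\,a(y)\}.$$

The number $a(y)$ exists because $1/h$ is not integrable at $0$. The function $a$ is continuous and increasing, with $a(y)\le y$, while $1-h$ decreases from $1$ to $0$. Let $\kappa$ be their common value at the point where they cross.

**Theorem 3.4.** *Let $P\in\mathcal P$, with $C$ independent of $(T,Z)$. Then, for all $t\le\tau$,*

$$\Phi(\bar G(t))\le\bar G_P(t)\le\bar G(t)+\frac1{4P(C\ge t)}.\tag{7}$$

*The lower bound is sharp: for every $s\in(0,1)$, the point $(s,\Phi(s))$ is a limit of such pairs $(\bar G(t),\bar G_P(t))$. In particular,*

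$$\bar G(t)-\bar G_P(t)\le\kappa,\qquad 1-\bar G_P(t)\le\{1+a(1)\}\{1-\bar G(t)\}.$$

*Both constants are optimal, and $1/10<\kappa<1/8$. The constant $1/4$ in (7) cannot be replaced by $0.18$.*

Numerically, $\kappa\approx0.11$ and $a(1)\approx0.34$. Thus the average predicted risk can exceed the true risk by a factor of about $1.34$, and no more. The proof of the lower bound does not use the score equation. It therefore applies to any bounded risk score combined with Breslow's baseline. We have not determined the best constant in the upper bound.

Our last result has the form of (1), but it concerns the true distribution of $T$ and holds for every $n$. It needs neither (A1) nor (A3). Fix reporting times $0<t_1<\dots<t_k\le\tau$, and put

$$\hat\ell_r(z)=\max\{t_j:\ \hat G(t_j|z)\ge e^{-r}\},\qquad\max\emptyset=0.$$

Let $m_n(r)$ be the probability, given the sample, that a new subject has $T\le\hat\ell_r(Z)$.

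**Theorem 3.5.** *Let $\hat\beta$ satisfy (4), and let $n\ge1$ and $\varepsilon>0$.*

*(a) There is an absolute constant $D$ such that, under (A4) alone,*

$$P\Big(K\sqrt n\sup_{0<r<K\wedge e^{-1}}\{m_n(r)-\pi_K(r)\}>\varepsilon\Big)\le\exp\{-2\varepsilon^2+D\sqrt{d+k}\;\varepsilon\}.$$

*(b) Suppose that $T$ has no atoms and $C\ge\tau$. With probability at least $1-2e^{-2\varepsilon^2}$, for all $t\le\tau$,*

$$-\kappa-\frac\varepsilon{\sqrt n}\le\mathbb P_n\hat G(t|Z)-\bar G(t)\le\frac14+\frac1{2n}+\frac\varepsilon{\sqrt n}.$$

## 4. Proofs

The inequalities are proved by integrating pointwise majorants, as in the classical moment problem (Karlin and Studden, 1966). Sharpness is proved by explicit examples.

### Proof of Lemma 3.1

Put $V=\Lambda(U)$ and $V_-=\Lambda(U-)$. Let $A$ be absolutely continuous with $A(0)=0$. Write $\nabla A(s)$ for the difference quotient of $A$ between $\Lambda(s-)$ and $\Lambda(s)$, read as $A'(\Lambda(s))$ when there is no jump.

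Since $\Lambda$ is continuous or a step function, $A(V)=\int1_{\{s\le U\}}\nabla A(s)\,d\Lambda(s)$. Multiplying by $W$ and using (3) and Fubini's theorem, we get

$$Q[WA(V)]=Q[\delta\,\nabla A(U)].\tag{8}$$

This identity does not use the score equation.

The choice $A(v)=v$ gives $QR=Q\delta$, and hence $Q\tilde R=1$. For $A(v)=v\log v$ we have $\nabla A(U)=\log V+\gamma$ on $\{\delta=1\}$, where

$$\gamma=\frac{V_-\log(V/V_-)}{V-V_-}\in[0,1].$$

Here $\gamma=1$ if there is no jump, and $\gamma=0$ if $V_-=0<V$. Thus $Q[(R-\delta)\log V]=Q[\delta\gamma]$. Also $Q[(R-\delta)\log W]=-\beta'M_Q(\beta)$. Adding these two equations and using (5),

$$Q\psi(\tilde R)=Q[(R-\delta)\log R]+Q[1-\delta]=1-Q[\delta(1-\gamma)]-\beta'M_Q(\beta).\tag{9}$$

This proves (a) and the first assertion of (b).

For the last assertion, note that the first failure has $1-\gamma=1$. At a later failure put $x=V/V_--1$. Since $\log(1+x)\ge2x/(2+x)$,

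$$1-\gamma=1-x^{-1}\log(1+x)\le\tfrac12\log(V/V_-).$$

These bounds telescope. The first jump of $\Lambda$ is at least $1/(n\max_iW_i)$, and $\Lambda(\tau)\le n/\min_iW_i$. Hence $n\mathbb P_n[\delta(1-\gamma)]\le1+\log n+\rho/2$. ∎

### Construction of the examples

In all examples we rescale time so that $\tau=1$, and set $W=e^{Z_1}$ and $R=WU$. Unless stated otherwise, $d=1$ and $C=\infty$. Call a finite measure $Q$ for $(Z,T,C)$ *balanced* if

$$Q(U\in dv,\ \delta=1)=Q[W1_{\{U\ge v\}}]\,dv\quad\text{on }(0,1].\tag{10}$$

This says that (3) gives $\Lambda(v)=v$. Put $J(Q)=Q[\psi(\tilde R)-1]$. Positive combinations of balanced measures are balanced, and $J$ is linear. By (9),

$$J(Q)=-Q[Z_1(\delta-R)].$$

Consequently, if $d=1$ and $J(Q)=0$, the score of the normalized measure vanishes at $\beta=1$.

In all the examples that we use, $U>0$, failures have positive density near $0$, and $Z$ is not concentrated on a hyperplane. The derivative of the score is minus an integral of weighted risk-set covariance matrices of $Z$, so it is negative definite. A zero of the score is therefore unique. Conditions (A1) and (A2) will be evident.

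*First family.* Let $w$ be a function on $[0,\infty)$ that is bounded away from $0$ and $\infty$ and is constant on $[1,\infty)$. Under $Q_w$, let $T$ have a density $f(v)$ proportional to $\exp(-\int_0^vw)$, and let $W=w(T)$. Since $\int_v^\infty wf=f(v)$, the measure $Q_w$ is balanced.

We have $-J(Q_w)=\int_0^1\{\log w(v)-\mu(v)\}f(v)\,dv$, where $\mu(v)$ is a weighted average of $\log w$ over $[v,\infty)$. Hence $J(Q_w)\le0$ if $w$ is nonincreasing.

Suppose instead that $w=w_0$ before a time $u\le1$ and $w=w_1$ from then on. Scale $f$ so that $f(u)=1$. Direct integration shows that the total mass and the value of $J$ are

$$|Q_w|=\frac{e^{w_0u}-1}{w_0}+\frac1{w_1},\qquad J(Q_w)=u\log\frac{w_1}{w_0}.\tag{11}$$

*Correction step.* Take $u=w_1=1$ and let $w_0\downarrow0$ in (11). The mass stays bounded while $J\to\infty$. Hence any balanced $Q$ with $J(Q)\le0$ can be brought to $J=0$ by adding an uncensored balanced measure of arbitrarily small mass.

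*Second family.* Let $(\xi,\eta)$ take finitely many values in $(0,\infty)\times\{0,1\}$, with $E\xi=E\eta=q$. Let $\nu$ be the law of $\xi+(1-\eta)\mathcal E$. For $L>0$, let $Q$ be the sum of three parts.

- In the early part, $W=e^L$ and $T$ has density $qe^L\exp(1-e^Lv)$ on $(0,e^{-L})$.
- In the middle part, $U$ has density $1/v$ on $(e^{-L},1)$. The pair $(\xi,\eta)$ is drawn independently of $U$, and $W=\xi/U$, $\delta=\eta$.
- In the late part, $W=1$ and $T$ has density $qe^{1-v}$ on $(1,\infty)$.

Both sides of (10) have density $q/v$ on $(e^{-L},1)$ and $qe^L\exp(1-e^Lv)$ on $(0,e^{-L})$. So $Q$ is balanced.

The early and late parts give $\tilde R$ the density $qe^{1-x}$ on $(0,1)$ and on $(1,\infty)$, respectively. Using (5) with $c=0$, we conclude that

$$Q(\tilde R\in\cdot)=L\nu+qe\,\mathrm{Exp}(1),\qquad J(Q)=L(\nu\psi-1).\tag{12}$$

### Proof of Theorem 3.2

By Lemma 3.1, every law of $\tilde R$ lies in $\mathcal N$. The set $\mathcal N$ is closed. Indeed, $\nu\mapsto\nu\psi$ is lower semicontinuous, and $\mathcal N$ is uniformly integrable because $\psi(x)/x\to\infty$ as $x\to\infty$.

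Conversely, let $\nu\in\mathcal N$. Conditional expectations on finer and finer finite partitions give finitely supported laws that converge to $\nu$. They lie in $\mathcal N$ by Jensen's inequality, so we may assume that $\nu$ has finite support.

Use the second family with $\xi\sim\nu$ and $\eta=1$. By (12), $J(Q)\le0$, so the correction step and normalization give a member of $\mathcal P$. Let $L\to\infty$ and let the added mass tend to $0$. By (12), the law of $\tilde R$ tends to $\nu$. ∎

### Proof of Theorem 3.3

For $p\in(0,1)$ put $s=1+p(K-r)/(1-p)>1$. Let $\nu_p$ be the law of a variable that equals $r$, $r+\mathcal E$ or $s$, with probabilities $pK$, $p(1-K)$ and $1-p$. Its mean is one. By (5), $\nu_p\psi$ is the left side of (6).

*Upper bound.* Take $p=\pi_K(r)$ and $b=\psi'(s)>0$. Define

$$\chi_0(x)=\psi(x)-\psi(s)-b(x-s)\ge0,\qquad\chi_1(x)=E\chi_0(x+\mathcal E)>0.$$

The function $\chi_0$ decreases on $(0,s]$. By (5), for $0<x\le r$,

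$$\chi_1'(x)=\chi_1(x)-\chi_0(x)=1+\log x-b<0.$$

Write $c_i=\chi_i(r)$, so that $c_0>c_1>0$.

Let $Q$ be $P$ or $\mathbb P_n$, and let $B$ be any event contained in $\{T\le\tau,\ W\Lambda(T)\le r\}$. On $B$ we have $R\le r$, so the average of $\chi_0(\tilde R)$ over $\mathcal E$ is at least $c_1$. On $B\cap\{C\ge\tau\}$ we also have $\delta=1$, so this average is at least $c_0$.

By Lemma 3.1 and the equality $\nu_p\psi=1$, we have $Q\chi_0(\tilde R)\le\nu_p\chi_0$. It follows that

$$c_1Q(B)+(c_0-c_1)\,Q(B\cap\{C\ge\tau\})\le\pi_K(r)\{c_1+K(c_0-c_1)\}.\tag{13}$$

By (A4), $P(B\cap\{C\ge\tau\})\ge KP(B)$ whenever $B$ is determined by $(T,Z)$. Taking $Q=P$ and $B=\{T\le\ell_r(Z)\}$ gives $P(B)\le\pi_K(r)$.

*Sharpness.* Fix $p<\pi_K(r)$ and $\theta\in(0,1)$. In the second family, let $(\xi,\eta)$ equal $(r,1)$, $(\theta r,0)$ or $(s_\theta,1)$, with probabilities $pK$, $p(1-K)$ and $1-p$. Call these types 1, 2 and 3. Choose $s_\theta$ so that $E\xi=E\eta$. As $\theta\to1$, $\nu\psi$ tends to $\nu_p\psi<1$. Fix $\theta$ such that $\nu\psi<1$.

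For types 1 and 2, set $T=r/W$. Set $C=\theta T$ for type 2 and $C=\infty$ for everyone else. This agrees with the prescribed $(U,\delta)$. For type 1, $\log W$ has constant density $pK$ on $(\log r,\log r+L)$. For type 2 it has constant density $p(1-K)$ on the same interval shifted by $\log\theta$.

Extend type 1, with the same density, to $\theta r<W<r$. The new subjects have $T>1$, and they add the weight $pKr(1-\theta)<q$ to every risk set. Remove the same weight from the late part by scaling it down. The measure remains balanced, and its mass and $J$ change by amounts that do not depend on $L$. By (12), $J<0$ for large $L$, so the correction step applies.

Finally, add a covariate $Z_2$ that is an independent symmetric sign for types 1 and 2 and is zero otherwise. By symmetry its score vanishes at $(1,0)$, so $\beta^*=(1,0)$.

Given $Z$, either $T$ or $C$ is constant, so they are conditionally independent. The extension of type 1 ensures that $P(C=\infty\mid Z)\ge K$, which gives (A4). Every subject of type 1 or 2 with $T\le1$ has $T\le\ell_r(Z)$. The proportion of such subjects tends to $p$ as $L\to\infty$. Now let $p\uparrow\pi_K(r)$. ∎

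### An elementary inequality

From now on, $A'$ denotes the left derivative of $A$.

**Lemma 4.1.** *Let $b=\psi'(3)+4e^{-3}=1.9644\ldots$ and $A(v)=b(v\wedge1)^2$. For all $v,w>0$,*

$$4(e^{-w}-1_{\{v>1\}})\le A'(v)-wA(v)+\psi(wv).$$

*Proof.* Let $g(x)=\psi(x)-4e^{-x}+b(2-x)$. Then $g''(x)=(1+x)/x^2-4e^{-x}\ge0$, because $1+x\ge2\sqrt x$ and $e^x\ge(2ex/3)^{3/2}\ge2x^{3/2}$. Also $g'(3)=0$ and $g(3)>0.03$. Hence $g\ge0$.

Suppose first that $v>1$. We need $4(1-e^{-w})+\psi(wv)\ge bw$. If $w\le1$, the first term is at least $2w$. If $w>1$, then $\psi(wv)\ge\psi(w)$, and the claim follows from $g(w)\ge0$ and $b<2$.

Now suppose that $v\le1$, and put $r=wv\le w$. We need $4e^{-w}\le bv(2-r)+\psi(r)$. If $r\ge1$, then $we^{-w}\le re^{-r}$, and therefore

$$4e^{-w}-bv(2-r)\le v\{4e^{-r}-b(2-r)\}\le v\psi(r)\le\psi(r).$$

If $r<1$, put $x=r(2-r)$. The claim becomes $4e^{-w}\le bx/w+\psi(r)$, and there are four cases.

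1. If $r\ge1/2$, then $bx\ge3b/4>4/e\ge4we^{-w}$.

2. If $2/5\le r<1/2$, then $bx>1.25$ and $\psi(r)>0.34$. The function $4we^{-w}$ is concave on $[0,2]$ and decreasing after $1$, so it lies below its tangent at $5/6$. This gives $4we^{-w}\le1.21+0.29w$, which suffices.

3. If $r<2/5$ and $w\ge2$, then $4e^{-w}\le4e^{-2}<\psi(2/5)<\psi(r)$.

4. If $r<2/5$ and $w<2$, use $bx/w\ge1+\log(bx/w)$ and
$$\psi(r)+\log x=r\log r+\log(2-r)\ge\log1.6-e^{-1}.$$
Together they give $bx/w+\psi(r)>1.777-\log w$. On $(0,2]$, the function $4e^{-w}+\log w$ is largest at the only root $w_*$ of $4we^{-w}=1$ in that interval. Since $0.357<w_*<1$, the maximum is $1/w_*+\log w_*<1.772$. ∎

### Proof of Theorem 3.4

If $\Lambda(t)=0$, both curves equal one at $t$. Otherwise multiply $W$ by $\Lambda(t)$. This leaves $R$ and (8) unchanged, and makes $\Lambda(t)=1$ and $G_P(t|Z)=e^{-W}$. Put $\tilde V=\tilde R/W$.

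For Lipschitz $A$ with $A(0)=0$, integration by parts gives

$$E[A'(v+\mathcal E/w)-wA(v+\mathcal E/w)]=-wA(v).$$

Together with (8), this yields

$$Q[A'(\tilde V)-WA(\tilde V)]=Q[\delta\{A'(V)-\nabla A(U)\}].\tag{14}$$

The right side vanishes when $\Lambda$ is continuous.

For $c\le\tau$, let $P_c$ be the law obtained by replacing $C$ with the constant $c$, while keeping $W$. By independence, the factor $P(C\ge s)$ cancels in (3). So $P_c$ and $P$ have the same $\Lambda$ on $[0,c]$, and (14) holds for $Q=P_c$ with right side zero. If $c\ge t$, then $\{T>t\}=\{\tilde V>1\}$ almost surely under $P_c$.

*Upper bound.* By Lemma 4.1 and (14), for every $c\in[t,\tau]$,

$$4\{\bar G_P(t)-\bar G(t)\}\le P_c\psi(\tilde R).$$

Integrate over $c\in[t,\tau]$ with respect to the law of $C\wedge\tau$. Since $\psi\ge0$, the right side integrates to at most $P\psi(\tilde R)=1$.

*Lower bound.* Fix $y\in(0,1]$. On $[0,1]$, let $A$ be the inverse of $x\mapsto\int_0^xdu/\{a(y)+h(u)\}$, and set $A=y$ on $[1,\infty)$. On $(0,1]$ we have $A'=a(y)+h(A)$, so $A$ is convex there.

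The tangent inequality $e^{-w}\ge h(x)-wx$ holds for $x\in(0,1]$, with equality at $w=-\log x$. Apply it with $x=A(\tilde V)$, and write $s=\bar G(t)$. By (14),

$$\bar G_P(t)\ge P_\tau[h(A(\tilde V))-A'(\tilde V)]=s\,h(y)-(1-s)\,a(y).\tag{15}$$

Taking the supremum over $y$ completes the proof of (7).

*Sharpness of the lower bound.* For $y<1$, take $t=\tau=1$ and $w=-\log A$. This function is nonincreasing. It is integrable at $0$, because $A(v)\ge a(y)v$ on $[0,1]$. The density $f$ of $Q_w$ is therefore well defined, and we normalize it.

We have $\int_0^\infty(A'-wA)f=\int_0^\infty(Af)'=0$, and the tangent inequality is an equality. Hence

$$Q_we^{-W}=s_y\,h(y)-(1-s_y)\,a(y),\qquad s_y=Q_w(T>1).$$

Replace $w$ by $w\wedge N$, apply the correction step with vanishing mass, and let $N\to\infty$. This gives members of $\mathcal P$ whose pairs $(\bar G(1),\bar G_P(1))$ converge to $(s_y,Q_we^{-W})$. Since (15) holds for every value of its parameter, $Q_we^{-W}=\Phi(s_y)$.

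On $(0,1)$ we have $A''=wA'$, so $f$ is proportional to $1/A'$ there. It follows that

$$\frac{1-s_y}{s_y}=\log(1/y)\int_0^1\frac{A'(1)}{A'(v)}\,dv=\log(1/y)\int_0^y\frac{a(y)+h(y)}{\{a(y)+h(x)\}^2}\,dx.$$

This expression is continuous in $y$, is at least $\log(1/y)$, and tends to $0$ as $y\to1$. Hence $s_y$ takes every value in $(0,1)$.

*The constants.* Taking $y$ in (15) to be the crossing point gives $\bar G-\bar G_P\le\kappa$. The corresponding examples approach equality. Taking $y=1$ gives the bound on the ratio of risks. It is optimal because $1-\Phi(s_y)\ge\{1+a(y)\}(1-s_y)$, and $a(y)\to a(1)$ as $y\to1$.

For every $y$, the number $\kappa$ lies between $a(y)$ and $1-h(y)$. Bounding the concave function $h$ below by its chords between $0$, $0.05$, $0.2$ and $0.55$ gives

$$\int_0^{0.55}\frac{dx}{1/8+h(x)}<0.239+0.321+0.431<1.$$

So $a(0.55)<1/8$. Since also $1-h(0.55)<1/8$, we get $\kappa<1/8$.

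The function $1/(0.1+h)$ is convex. The midpoint rule on the partition $0$, $0.02$, $0.06$, $0.14$, $0.3$, $0.58$ therefore gives

$$\int_0^{0.58}\frac{dx}{0.1+h(x)}>0.128+0.148+0.185+0.244+0.310>1.$$

So $a(0.58)>1/10$. Since also $1-h(0.58)>1/10$, we get $\kappa>1/10$.

Finally, let $Q_1$ be the measure in (11) with $(w_0,w_1,u)=(0.3,5,0.65)$. Then

$$|Q_1|<0.918,\qquad 0<J(Q_1)<1.829,\qquad Q_1[e^{-W}-1_{\{T>1\}}]>0.498.$$

Let $Q_2$ belong to the second family, with $\xi=\eta=1$. It has mass $L+e$, with $J(Q_2)=-L$ and $Q_2(T>1)=1$. The measure $Q_1+\{J(Q_1)/L\}Q_2$ has $J=0$. After normalization, for large $L$,

$$\bar G_P(1)-\bar G(1)>\frac{0.498}{0.918+1.829}>0.18.\qquad∎$$

### Proof of Theorem 3.5

(a) For $T\le t_k$, let $j(T)$ be the first index with $T\le t_j$. Let $\mathcal B$ be the class of sets

$$\{T\le t_k,\ \beta'Z+\alpha_{j(T)}\le0\},\qquad\beta\in\mathbb R^d,\quad\alpha\in[-\infty,\infty)^k.$$

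On any finite set of points, an entry $-\infty$ can be replaced by a finite one. The defining functions then lie in a vector space of dimension at most $d+k$. So $\mathcal B$ has VC dimension at most $d+k$, and the same is true of the class of sets $B\cap\{C\ge\tau\}$ with $B\in\mathcal B$.

Let $\Delta$ be the supremum of $|\mathbb P_n-P|$ over these two classes. For a class of VC dimension at most $m$, the expected supremum is at most an absolute constant times $\sqrt{m/n}$ (van der Vaart and Wellner, 1996, Theorems 2.6.4 and 2.14.1). Thus $\mu=\sqrt n\,E\Delta\le D\sqrt{d+k}/4$ for an absolute constant $D$.

Changing one observation changes $\Delta$ by at most $1/n$. The bounded differences inequality (McDiarmid, 1989) therefore gives

$$P(\sqrt n\,\Delta>\varepsilon)\le\exp\{-2(\varepsilon-\mu)_+^2\}\le\exp\{-2\varepsilon^2+4\mu\varepsilon\}.$$

For every $r$, the set $B=\{T\le\hat\ell_r(Z)\}$ belongs to $\mathcal B$ and satisfies (13) with $Q=\mathbb P_n$. Replacing $\mathbb P_n$ by $P$ on the left of (13) costs at most $c_0\Delta$. By (A4),

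$$m_n(r)\le\pi_K(r)+\frac{c_0\Delta}{c_1+K(c_0-c_1)}\le\pi_K(r)+\frac\Delta K.$$

This holds for all $r$ simultaneously, which proves (a).

(b) We repeat the proof of (7) with $Q=\mathbb P_n$. The case $\Lambda(t)=0$ is again trivial. After the rescaling, $1$ is a value of $\Lambda$, so no jump of $\Lambda$ straddles $1$. Failures after $t$ therefore contribute nothing to the right side of (14).

For the function $A$ used in (15), that right side is nonnegative, by convexity on $[0,1]$. Thus (15) remains valid. For the function $A$ of Lemma 4.1, there being almost surely no ties, the right side equals

$$b\,\mathbb P_n[1_{\{T\le t\}}(V-V_-)]=b/n<2/n.$$

Since $\mathbb P_n\psi(\tilde R)\le1$, we obtain, for all $t\le\tau$,

$$-\kappa\le\mathbb P_n\hat G(t|Z)-\mathbb P_n(T>t)\le\frac14+\frac1{2n}.$$

The claim now follows from Massart's (1990) inequality,

$$P\Big(\sqrt n\sup_t|\mathbb P_n(T>t)-\bar G(t)|>\varepsilon\Big)\le2e^{-2\varepsilon^2}.\qquad∎$$
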